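\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\re}[1]{(\ref{#1})}
\newcommand{\one}{\mathbf{1}}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Incremental adaptation without error derivatives:\\
$n$ laws for minimum-phase plants of relative degree $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An incremental adaptation law updates an estimate from its value one delay earlier. For a plant of relative degree $n$, the standard design drives this law with the tracking error and $n-1$ of its derivatives. We show that the derivatives can be traded for memory. A linear cascade of $n$ incremental laws, driven by the error alone, gives semiglobal asymptotic tracking for nonlinear plants with known relative degree and control direction, whose internal dynamics are input-to-state stable and locally exponentially stable. Two cases are covered. In the first, the control gain is a Lipschitz periodic function of time, and the ideal input is a known smooth regressor times unknown constant or periodic parameters. In the second, the plant and the reference are smooth and periodic, the gain may depend on the state, and no model is used. In both cases the period is known. For linear plants the design is sharp in two respects. The cascade is unstable whenever its gain polynomial has a nonreal root. Also, among proper linear time-invariant controllers whose coefficients do not depend on the delay, $n$ is the least number of delay lines that rejects periodic disturbances for every value of the delay.
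\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec.intro}

Consider the uncertain plant
\begin{equation}
\dot z=f(t,z,x),\qquad y^{(n)}=g(t,z,x)+bu
\label{sys}
\end{equation}
where $u$ and $y$ are scalar, $x=[y,\dot y,\dots,y^{(n-1)}]^T$, and the internal state $z$ may be absent. The functions $f,g$ and the gain $b$ are unknown. The relative degree $n\ge2$ and the sign of $b$ are known, and we take $b>0$, changing the sign of $u$ if necessary. For a desired trajectory $y_d$, only the error $e=y-y_d$ is measured. The problem is to drive $e$ to zero by incremental adaptation.

We first recall the design that applies when $x$ is measured. Put $H=\frac{d}{dt}+1$, and form the filtered error $\sigma_0=H^{n-1}e$. Up to notation and sign conventions, the controller of Sun \cite{sun13} is $u=-\Lambda\sigma_0$, where
\begin{equation}
\Lambda v=\kappa v+\varphi^T\hat\theta,\qquad
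\hat\theta(t)=\hat\theta(t-\tau)+\gamma\varphi(t)v(t),
\label{Lam}
\end{equation}
$\varphi$ is a regressor, and $\kappa,\gamma,\tau>0$. The analysis in \cite{sun13} treats $\tau$ as a free parameter, unrelated to the other gains. The same law also accommodates $\tau$-periodic parameters \cite{xu04}. The paper \cite{sun13} ends by proposing to carry incremental adaptation over to the other situations that integral adaptation can handle.

A basic one is output feedback, and here the usual tools run into difficulty. With an integral law, the derivatives of $e$ can be supplied by fast filters \cite{khalil96}. But already for $\varphi=1$, the law \re{Lam} has infinite gain at every multiple of $2\pi/\tau$, so no fixed filter is fast in comparison. Backstepping \cite{krstic95} needs the derivative of the estimate, which for \re{Lam} contains the derivative of the error.

Our remedy is to let the filters adapt as well. In a chain of approximate differentiators, we replace every high gain by a copy of the operator $\Lambda$. For $\varphi=1$, and apart from a start-up phase, the controller is
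\begin{equation}
\begin{aligned}
&q_0=e,\qquad \dot p_i=\nu_i\Lambda(q_{i-1}-p_i),\qquad q_i=\dot p_i+p_i\qquad(1\le i<n),\\
&u=-\nu_n\Lambda q_{n-1}.
\end{aligned}
\label{cas}
\end{equation}
Nothing is differentiated, since $\dot p_i$ is the input of an integrator. If $\Lambda$ were a large constant, one would choose the gains $\nu_i>0$ so that the \emph{gain polynomial}
\begin{equation}
\Pi(Y)+\nu_nb,\qquad \Pi(Y)=Y\prod_{i=1}^{n-1}(1+Y/\nu_i),
\label{poly}
\end{equation}
is Hurwitz. For incremental laws this is not enough: its roots must be \emph{real}. A Chebyshev identity shows that the gains
\begin{equation}
\nu_i=\sin^2\frac{i\pi}{n}\quad(1\le i<n),\qquad \nu_n=\frac1{n^2\bar b}
\label{gains}
\end{equation}
achieve this for all $b\in(0,\bar b)$ at once.

Throughout, minimum phase means that the internal dynamics are input-to-state stable and locally exponentially stable about a bounded motion. The results are as follows.
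\begin{itemize}
\item Theorem \ref{thm.main} gives semiglobal asymptotic tracking for locally Lipschitz minimum-phase plants. It assumes that $b$ is a Lipschitz $\tau$-periodic function of time, and that the ideal input is a known smooth regressor times unknown $\tau$-periodic parameters. The reference need not be periodic. The result is global for globally Lipschitz plants with globally exponentially stable internal dynamics.
\item Theorem \ref{thm.rob} treats smooth $\tau$-periodic minimum-phase plants and references, with a state-dependent gain and no model. Semiglobally, all signals are bounded, and both the error and the deviation from the ideal input tend to zero.
\item For linear minimum-phase plants, Theorem \ref{thm.real} shows that real roots are necessary in \re{cas}. Theorem \ref{thm.min} shows that $n$ delay lines are necessary and sufficient among all proper linear time-invariant controllers that, like the one in \cite{sun13}, work for every $\tau$ with the same coefficients.
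\end{itemize}

Delay-line internal models come from repetitive control; see \cite{hara88} for the obstruction to exponential stability with strictly proper plants, and \cite{dixon02,xu04} for Lyapunov designs. The closest results are the following. Marino, Tomei and Verrelli \cite{marino12} obtain periodic tracking at any known relative degree, by a learning generalization of PID$^{n-1}$ control, for time-invariant plants whose nonlinearities depend on the output only. In \cite{astolfi21,astolfi22}, minimum-phase plants with constant high-frequency gain are regulated by an infinite-dimensional internal model, driven by a signal of relative degree one. Other regulators for higher relative degree are given in \cite{wang26} for the output-feedback form, and in \cite{zha26} for linear time-varying plants. Exact tracking is also attainable by discontinuous feedback \cite{levant03}. Here the controller is linear and uses $e$ alone, while the nonlinearities, and in Theorem \ref{thm.rob} the gain, depend on the unmeasured state. To our knowledge, the cascade \re{cas}, the real-root condition and the count of delay lines are new.

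Several ingredients are borrowed. The functional in Lemma \ref{lem.energy} is a matrix version of those in \cite{xu04,sun13}, weighted by a symmetrizer as in the theory of hyperbolic equations. Filter chains in semiglobal design are standard \cite{teel95}. Lemma \ref{lem.swap} rests on the swapping identity of adaptive control \cite{morse80}, and regressors evaluated on the desired trajectory go back to \cite{sadegh90}. Two-variable polynomials are the usual tool for stability independent of delay \cite{kamen82}. Several memory loops have been used before for another purpose, namely tolerance of period errors \cite{steinbuch02}.

\section{Analysis of cascaded incremental adaptive systems}
\label{sec.main}

Let $x_d=[y_d,\dots,y_d^{(n-1)}]^T$. We write $|\cdot|$ for the Euclidean or Frobenius norm. A signal $v$ is called \emph{window-bounded} if $\sup_t\int_t^{t+\tau}|v(r)|^2dr<\infty$. This is the sense in which the input is bounded in \cite{sun13}. If $\dot v$ is window-bounded, then $v$ is uniformly continuous by Schwarz's inequality. Hence, as in the Barbalat-like lemma of \cite{sun13},
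\begin{equation}
v\in L^2\ \text{ and }\ \dot v\ \text{window-bounded}\quad\Longrightarrow\quad v(t)\to0 .
\label{barb}
\end{equation}

\begin{assumption}\label{as.reg}
The functions $f$ and $g$ are measurable in $t$. On each bounded set of $(z,x)$ they are bounded and Lipschitz, uniformly in $t\ge0$. The reference $y_d$ is of class $C^n$, and $y_d,\dots,y_d^{(n)}$ are bounded.
\end{assumption}

\begin{assumption}\label{as.mp}
The equation $\dot z_d=f(t,z_d,x_d)$ has a bounded solution such that
\begin{equation}
\dot{\tilde z}=f(t,z_d+\tilde z,x_d+\tilde x)-f(t,z_d,x_d)
\label{zd}
\end{equation}
is input-to-state stable with respect to $\tilde x$, and is locally exponentially stable for $\tilde x=0$, both uniformly in the initial time.
\end{assumption}

Put $\xi=(z-z_d,x-x_d)$. Let $g_d,b_d$ be the values of $g,b$ along $(t,z_d,x_d)$, and let $u_d=(y_d^{(n)}-g_d)/b_d$ be the ideal input. The filtered error $\sigma_0=H^{n-1}e$, which is used only in the analysis, satisfies
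\begin{equation}
\dot\sigma_0=b(u-u_d)+\delta,\qquad \delta=g-g_d+(b-b_d)u_d+\ell(\xi),
\label{err}
\end{equation}
where $\ell(\xi)=H^{n-1}\dot e-e^{(n)}$ is a fixed linear function of $\xi$.

\begin{assumption}\label{as.par}
The gain $b$ depends on $t$ only, is Lipschitz and $\tau$-periodic, and satisfies $0<b<\bar b$ with $\bar b$ known. Moreover, $u_d(t)=\theta^T(t)\varphi(t)$, where $\theta$ is unknown, bounded, measurable and $\tau$-periodic, and $\varphi,\dots,\varphi^{(n-1)}$ are known, continuous and bounded.
\end{assumption}

\begin{remark}
For the plant $y^{(n)}+\sum_{i=1}^{n_a} a_iY_i(t,x)=bu+w$ of \cite{sun13}, with $a_i$ and $w$ constant or $\tau$-periodic, one takes
$\varphi=[Y_1(t,x_d),\dots,Y_{n_a}(t,x_d),y_d^{(n)},1]^T$,
provided that this vector is as smooth as required. No periodicity or excitation is asked of $y_d$. If the unknowns are constant, $\tau$ is arbitrary.
\end{remark}

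The minimum-phase property will be used in the following form.

\begin{lemma}\label{lem.zd}
Under Assumptions \ref{as.reg} and \ref{as.mp}, for each $R>0$ there are $C,a>0$ such that, if $|\xi(t')|\le R$ and $|\sigma_0|\le R$ on $[t',t]$, then
\begin{equation}
|\xi(t)|\le C\Big({\rm e}^{-a(t-t')}|\xi(t')|+|\sigma_0(t)|+\int_{t'}^t{\rm e}^{-a(t-r)}|\sigma_0(r)|dr\Big).
\label{zdest}
\end{equation}
If $f$ is globally Lipschitz and \re{zd} with $\tilde x=0$ is globally exponentially stable, uniformly in time, then $C$ and $a$ do not depend on $R$.
\end{lemma}
{\bf Proof.} The proof is given in the Appendix. \QED

We now define the controller for a general regressor. Let $H^{-1}$ be the filter $1/(s+1)$ with zero initial state. For a row or column function $F$ of class $C^{n-1}$ and $0\le j<n$, put
\[
S_j[F]v=\sum_{l=0}^j(-1)^l\binom jl H^{-l}\big(F^{(l)}v\big).
\]
Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $t_0=\kappa^{-1/2}$, $t_1\ge t_0$ and $\chi(t)=\chi_0((t-t_1)/\tau)$. Control starts at $t_0$, and adaptation starts at $t_1$. Define
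\begin{equation}
\Lambda_jv=\kappa v+S_j[\varphi^T]\hat\theta,\qquad
\hat\theta(t)=\hat\theta(t-\tau)+\gamma\,(S_j[\chi\varphi]v)(t),
\label{Lamj}
\end{equation}
with $\hat\theta=0$ for $t<0$. With the gains \re{gains}, the controller is
\begin{equation}
\begin{aligned}
&q_0=e,\qquad \dot p_i=\nu_i\Lambda_{n-i}(q_{i-1}-p_i),\qquad q_i=\dot p_i+p_i\qquad(1\le i<n),\\
&u=0\ \text{ for } t<t_0,\qquad u=-\nu_n\Lambda_0q_{n-1}\ \text{ for } t\ge t_0,
\end{aligned}
\label{ctrl}
\end{equation}
where $p_i(0)=0$. The estimate in stage $i$ is denoted by $\hat\theta_i$, and the one that forms $u$ by $\hat\theta_n$.

There is no algebraic loop, so the method of steps gives a unique maximal solution. As the controller is linear, this solution continues as long as $\xi$ stays bounded.

\begin{lemma}\label{lem.swap}
For $0\le j,k\le n-1$, the operator $\Lambda_j$ maps $C^k$ into $C^k$. For $v\in C^{n-1}$,
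\[
H^j\Lambda_jv=\Lambda_0H^jv ,
\]
and $H^j$ maps the estimate in $\Lambda_jv$ to the estimate in $\Lambda_0H^jv$.
\end{lemma}
{\bf Proof.}
If $v\in C^k$, then $F^{(l)}v\in C^{\min(k,n-1-l)}$, and $H^{-l}$ adds $l$ derivatives. Thus $S_j[F]$ preserves $C^k$. Induction on $j$, starting from $FHv=H(Fv)-\dot Fv$, gives
\[
FH^jv=\sum_{l=0}^j(-1)^l\binom jlH^{j-l}\big(F^{(l)}v\big)=H^jS_j[F]v .
\]
The signal $S_j[\chi\varphi]v$ vanishes on $[0,t_1]$, so extending it by zero to negative times preserves its smoothness. Therefore the locally finite sum
\[
\hat\theta(t)=\gamma\sum_{N\ge0}(S_j[\chi\varphi]v)(t-N\tau)
\]
is in $C^k$, and so is $\Lambda_jv$. For $v\in C^{n-1}$ we get $H^j\hat\theta(t)=\gamma\sum_{N\ge0}(\chi\varphi H^jv)(t-N\tau)$, which is the estimate in $\Lambda_0H^jv$. Finally, $H^j\Lambda_jv=\kappa H^jv+\varphi^TH^j\hat\theta$.
\QED

Since $e\in C^{n-1}$, repeated use of Lemma \ref{lem.swap} in \re{ctrl} gives $p_i\in C^n$ and $q_i\in C^{n-1}$, stage by stage. We may thus define
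\[
\sigma_i=H^{n-1-i}q_i=H^{n-i}p_i\quad(1\le i<n),\qquad \sigma=[\sigma_0,\dots,\sigma_{n-1}]^T .
\]
Applying $H^{n-i}$ to stage $i$ yields
\begin{equation}
\dot\sigma_i=\nu_i\Lambda_0(\sigma_{i-1}-\sigma_i),\qquad 1\le i<n,
\label{virt}
\end{equation}
while $u=-\nu_n\Lambda_0\sigma_{n-1}$ for $t\ge t_0$. Define the matrix $M(b)$ by
\[
(M(b)\sigma)_0=\nu_nb\,\sigma_{n-1},\qquad (M(b)\sigma)_i=\nu_i(\sigma_i-\sigma_{i-1})\quad(1\le i<n).
\]
Componentwise, $\Lambda_0\sigma=\kappa\sigma+\Theta\varphi$, where $\Theta(t)=\Theta(t-\tau)+\gamma\chi\sigma\varphi^T$, and $\Theta=0$ for $t\le t_1$.

Let $\one=[1,\dots,1]^T$ and $\iota=[1,0,\dots,0]^T$, and put $\Psi=\Theta+\one\theta^T/\nu_n$. Since $M(b)\one=\nu_nb\,\iota$, equations \re{err} and \re{virt} become
\begin{equation}
\dot\sigma=-M(b)(\kappa\sigma+\Psi\varphi)+\iota\delta,\qquad t\ge t_0 .
\label{cl}
\end{equation}
By the periodicity of $\theta$,
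\begin{equation}
\Psi(t)=\gamma\chi\sigma\varphi^T+
\begin{cases}\Psi_0(t),& t_1\le t<t_1+\tau,\\ \Psi(t-\tau),& t\ge t_1+\tau,\end{cases}
\label{psi}
\end{equation}
with $\Psi_0=\one\theta^T/\nu_n$. The next lemma is the reason for the choice \re{gains}.

\begin{lemma}\label{lem.cheb}
For $0<b<\bar b$, the eigenvalues of $M(b)$ are positive and simple. There is a matrix $P(b)$, smooth in $b$, such that both $P(b)$ and $Q(b)=P(b)M(b)$ are symmetric and positive definite.
\end{lemma}
{\bf Proof.}
Expansion of the determinant gives
\begin{equation}
\det(YI+M(b))=\nu_1\cdots\nu_{n-1}\,(\Pi(Y)+\nu_nb).
\label{det}
\end{equation}
Let $T_n$ be the Chebyshev polynomial. Counted with multiplicity, the zeros of $T_n(1+2Y)-1$ are $-\sin^2(i\pi/n)$, $0\le i<n$, and its derivative at $0$ is $2n^2$. Hence $\Pi(Y)=(T_n(1+2Y)-1)/(2n^2)$, and
\[
\Pi(-\sin^2\psi)+\nu_nb=\frac{b/\bar b-\sin^2n\psi}{n^2}.
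\]
Write $b/\bar b=\sin^2\alpha$ with $0<\alpha<\pi/2$. Then
\[
\mu_j=\sin^2\frac{\alpha+j\pi}{n},\qquad 0\le j<n,
\]
are eigenvalues of $M(b)$. They are positive, and they are distinct because $2\alpha$ is not a multiple of $\pi$. The spectral projections $Z_j$ are therefore real and smooth in $b$, and they sum to $I$. Take $P=\sum_jZ_j^TZ_j$, for which $Q=\sum_j\mu_jZ_j^TZ_j$.
\QED

On an interval $[t_1,T]$, let $\|\cdot\|$ be the $L^2$ norm, with $\Psi_0$ taken as zero after $t_1+\tau$. Define
\[
E(\sigma,\Psi)=\sup_{t_1\le t\le T}|\sigma(t)|^2+\sup_{t_1\le t\le T}\int_{\max(t_1,t-\tau)}^t|\Psi(r)|^2dr+\kappa\|\sigma\|^2 .
\]

\begin{lemma}\label{lem.energy}
Let $b_d$ be Lipschitz and $\tau$-periodic with values in $(0,\bar b)$. Let $\varphi$ be bounded, $0\le\chi\le1$, and $\chi=1$ after $t_1+\tau$. Suppose that on $[t_1,T]$ a pair $(\sigma,\Psi)$ satisfies \re{psi} and
\[
\dot\sigma=-M(b_d)(\kappa\sigma+\Psi\varphi)+h
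\]
for some $\Psi_0,h\in L^2$. Then, for $\kappa\ge\kappa_0$,
\begin{equation}
E(\sigma,\Psi)\le c_0\big(|\sigma(t_1)|^2+\|\Psi_0\|^2+\kappa^{-1}\|h\|^2\big).
\label{energy}
\end{equation}
The constants $\kappa_0$ and $c_0\ge1$ depend only on $n,\bar b,\gamma,\sup|\varphi|$, and the range and Lipschitz constant of $b_d$.
\end{lemma}
{\bf Proof.}
Evaluate $P$ and $Q$ at $b_d(t)$, and write $|X|_Q^2={\rm tr}(X^TQX)$. Put $\Psi^-=\Psi-\gamma\sigma\varphi^T$. Because $Q$ is symmetric and positive definite,
\[
|\Psi|_Q^2-|\Psi^-|_Q^2=2\gamma\sigma^TQ\Psi\varphi-\gamma^2|\sigma\varphi^T|_Q^2\le2\gamma\sigma^TQ\Psi\varphi .
\]
Also, almost everywhere,
\[
\frac d{dt}(\sigma^TP\sigma)=\sigma^T\dot P\sigma-2\kappa\sigma^TQ\sigma-2\sigma^TQ\Psi\varphi+2\sigma^TPh .
\]
The matrix $\dot P$ is bounded. So there are $c,C>0$ such that, for large $\kappa$,
\begin{equation}
\frac d{dt}(\sigma^TP\sigma)+\frac1\gamma\big(|\Psi|_Q^2-|\Psi^-|_Q^2\big)\le-c\kappa|\sigma|^2+\frac C\kappa|h|^2 .
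\label{dL}
\end{equation}
For $r\ge t_1+\tau$ we have $\Psi^-(r)=\Psi(r-\tau)$ and $Q(r)=Q(r-\tau)$. Hence
\[
\int_{t_1}^t\big(|\Psi|_Q^2-|\Psi^-|_Q^2\big)dr=\int_{\max(t_1,t-\tau)}^t|\Psi|_Q^2dr-\int_{t_1}^{\min(t,t_1+\tau)}|\Psi^-|_Q^2dr .
\]
In the last integral, $|\Psi^-|\le|\Psi_0|+\gamma|\varphi||\sigma|$. Now integrate \re{dL} over $[t_1,t]$. For large $\kappa$, the contribution of $\gamma|\varphi||\sigma|$ is absorbed by half of the term $c\kappa\int|\sigma|^2$. Taking suprema over $t$ gives \re{energy}.
\QED

The short wait before $t_0$ keeps the initial peak of the filters away from the plant.

\begin{lemma}\label{lem.start}
Under Assumptions \ref{as.reg} and \ref{as.mp}, for each $R>0$ there is $R_0$, independent of $\kappa$, $\gamma$ and $\bar b$, with the following property. If $\kappa$ is large enough and $|\xi(0)|\le R$, then the solution exists on $[0,t_0]$, and $|\xi(t_0)|,|\sigma(t_0)|\le R_0$.
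\end{lemma}
{\bf Proof.} This is also proved in the Appendix. \QED

\begin{theorem}\label{thm.main}
Let the plant \re{sys} satisfy Assumptions \ref{as.reg}--\ref{as.par}, and apply the controller \re{gains}, \re{Lamj}, \re{ctrl} with $t_1=t_0$. For all $R,\gamma>0$ there is $\kappa^*$ such that, if $\kappa\ge\kappa^*$ and $|\xi(0)|\le R$, then the solution exists for all $t\ge0$, $\xi\in L^2$, and
\[
\lim_{t\to\infty}\xi(t)=0 .
\]
In particular, $e,\dot e,\dots,e^{(n-1)}$ tend to zero. The signals $u$ and $\hat\theta_n$ are window-bounded, while the $p_i$, the $q_i$, the other estimates and all filter states are bounded.

If, uniformly in time, $f$ and $g$ are globally Lipschitz and \re{zd} with $\tilde x=0$ is globally exponentially stable, then $\kappa^*$ can be chosen independently of $R$, $\theta$ and $\tau$.
\end{theorem}
{\bf Proof.}
We have $\|\Psi_0\|^2\le c_\theta:=n\tau\nu_n^{-2}\sup|\theta|^2$. With $R_0$ from Lemma \ref{lem.start}, set
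\[
R_1^2=2c_0(R_0^2+c_\theta+1).
\]
Then $|\sigma(t_0)|<R_1$. Take any $T$ such that the solution exists and $|\sigma|\le R_1$ on $[t_0,T]$.

By Lemma \ref{lem.zd}, $\xi$ stays in a ball that is independent of $\kappa$ and $T$. On this ball $|\delta|\le C|\xi|$. Young's convolution inequality applied to \re{zdest} then gives
\begin{equation}
\|\xi\|^2+\|\delta\|^2\le c_1\big(|\xi(t_0)|^2+\|\sigma\|^2\big),
\label{gain}
\end{equation}
with $c_1$ independent of $\kappa$ and $T$. Apply Lemma \ref{lem.energy} to \re{cl}, with $h=\iota\delta$. Since $\|\sigma\|^2\le E/\kappa$,
\begin{equation}
E\le c_0\Big(|\sigma(t_0)|^2+c_\theta+\frac{c_1}\kappa|\xi(t_0)|^2\Big)+\frac{c_0c_1}{\kappa^2}E .
\label{loop}
\end{equation}
If also $\kappa\ge c_1R_0^2$ and $\kappa^2\ge3c_0c_1$, then $E\le\frac34R_1^2$. Thus $|\sigma|$ never reaches $R_1$, the solution is global, and the bound on $E$ holds for every $T$.

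It follows that $\sigma$ and $\xi$ are bounded and square integrable, and that $\Psi$ and $\Theta$ are window-bounded. By \re{cl}, $\dot\sigma$ is window-bounded. So $\sigma\to0$ by \re{barb}, and $\xi\to0$ by \re{zdest}.

Next, $p_i$ and $q_i$ are bounded, because $H^{n-i}p_i=H^{n-1-i}q_i=\sigma_i$. Let $\Theta_0,\dots,\Theta_{n-1}$ be the rows of $\Theta$. By Lemma \ref{lem.swap},
\[
H^{n-i}\hat\theta_i=(\Theta_{i-1}-\Theta_i)^T\quad(1\le i<n),\qquad \hat\theta_n=\Theta_{n-1}^T .
\]
Hence $\hat\theta_n$ and $u$ are window-bounded. The filter $H^{-1}$ maps window-bounded signals to bounded ones, so $\hat\theta_1,\dots,\hat\theta_{n-1}$ are bounded. The filters in \re{Lamj} occur only in the stages $i<n$, where their inputs are now known to be bounded.

Under the global hypotheses there is no finite escape time. Moreover, \re{gain} holds without any bound on $\sigma$, and $c_1$ depends only on $n$ and the Lipschitz and stability constants. Then \re{loop} bounds $E$, uniformly in $T$, as soon as $\kappa\ge\kappa_0$ and $\kappa^2\ge3c_0c_1$. The rest of the proof is unchanged.
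\QED

\section{Robust treatment of a state-dependent gain}
\label{sec.rob}

For periodic problems, the regressor $\varphi=1$ suffices whatever the nonlinearities are. We now let $b$ depend on the state as well. The weight $Q(b)$ is then no longer periodic, and the cancellation in Lemma \ref{lem.energy} is lost. We recover it near the desired motion by estimating $\sigma$ and $\dot\sigma$ together. This also gives pointwise bounds on all signals, without saturating the adaptation law.

The following lemma covers the phase before adaptation starts, when $b$ may vary quickly.

\begin{lemma}\label{lem.common}
There are a positive definite quadratic form $U$ and a constant $c>0$, depending only on $n$, such that
$\nabla U(\sigma)^TM(b)\sigma\ge c\,(b/\bar b)\,U(\sigma)$ for all $\sigma$ and all $b\in(0,\bar b]$.
\end{lemma}
{\bf Proof.} The form is constructed in the Appendix. \QED

\begin{theorem}\label{thm.rob}
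Let $f$, $g$ and $b>0$ be $C^2$ functions of $(t,z,x)$ that are $\tau$-periodic in $t$. Let $y_d\in C^{n+1}$ be $\tau$-periodic, and let Assumption \ref{as.mp} hold with a $\tau$-periodic $z_d$. Apply the controller \re{gains}, \re{Lamj}, \re{ctrl} with $\varphi=1$ and $t_1=\kappa^{1/2}$.

For each $R>0$ there is $b^*$, and for all $\bar b>b^*$ and $\gamma>0$ there is $\kappa^*\ge1$, such that the following holds. If $\kappa\ge\kappa^*$ and $|\xi(0)|\le R$, then the solution exists for all $t\ge0$, all closed-loop signals are bounded, and
\[
\lim_{t\to\infty}\xi(t)=0,\qquad \lim_{t\to\infty}\,(u(t)-u_d(t))=0 .
\]
\end{theorem}
{\bf Proof.}
Assumption \ref{as.reg} holds, and $u_d$ is $C^1$ and $\tau$-periodic. Equations \re{cl} and \re{psi} remain valid, with $\theta=u_d$ and $b=b(t,z,x)$. Below, $c$ and $C$ denote positive constants that do not depend on $\kappa$ or on time.

\emph{Step 1: before adaptation.} On $[t_0,t_1]$,
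\[
\dot\sigma=-\kappa M(b)\sigma+\iota(\delta-bu_d).
\]
Choose $U_0>\max_{|\sigma|\le R_0}U(\sigma)$, with $R_0$ from Lemma \ref{lem.start}. As long as $U\le U_0$, Lemma \ref{lem.zd} keeps $\xi$ in a closed ball about the origin that is independent of $\kappa$, $\gamma$ and $\bar b$. Let $b^*$ be the maximum of $b$ over this ball and over $t$, and fix $\bar b>b^*$. In particular $b_d<\bar b$.

On the ball, $b$ is bounded away from zero and $\delta-bu_d$ is bounded. Lemma \ref{lem.common} therefore gives $\dot U\le-c\kappa U+C/\kappa$. For large $\kappa$ the level $U_0$ is not reached, and
\[
|\sigma(t)|\le C{\rm e}^{-c\kappa(t-t_0)}+C/\kappa .
\]
Inserting this into \re{zdest}, and using $t_1=\kappa^{1/2}$, we obtain
\begin{equation}
|\sigma(t_1)|+|\xi(t_1)|\le C/\kappa,\qquad |\dot\sigma(t_1)|\le C .
\label{small}
\end{equation}

\emph{Step 2: two equations.} For $t\ge t_1$ put $w=\kappa\sigma+\Psi$. Then $\dot\sigma=-M(b)w+\iota\delta$ and $u-u_d=-\nu_nw_{n-1}$. The right-hand side of this equation is continuous, so $\sigma\in C^1$. Hence $\Psi\in C^1$, and then $\sigma\in C^2$. We can write
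\begin{align}
\dot\sigma&=-M(b_d)(\kappa\sigma+\Psi)+\iota h_0,\label{eq0}\\
\ddot\sigma&=-M(b_d)(\kappa\dot\sigma+\dot\Psi)+\iota h_1,\label{eq1}
\end{align}
where
\[
h_0=\delta-\nu_n(b-b_d)w_{n-1},\qquad
h_1=\dot\delta-\nu_n\dot b\,w_{n-1}-\nu_n(b-b_d)\dot w_{n-1}.
\]
The pair $(\dot\sigma,\dot\Psi)$ satisfies \re{psi}, with $\Psi_0$ replaced by $\dot\Psi_0+\gamma\dot\chi\sigma$.

Suppose that $|\xi|\le1$. Then $M(b)^{-1}$ is bounded, by \re{det}. As a function of $(t,\xi)$, $\delta$ is $C^1$, and both $\delta$ and $\partial_t\delta$ are Lipschitz in $\xi$ and vanish at $\xi=0$. Also, $e^{(n)}=\dot\sigma_0-\ell(\xi)$. Consequently,
\begin{equation}
\begin{gathered}
|w|+|\dot\xi|+|\dot\delta|\le C(|\xi|+|\dot\sigma|),\\
|\delta|+|b-b_d|\le C|\xi|,\qquad |\dot b|\le C(1+|\dot\sigma|).
\end{gathered}
\label{pt}
\end{equation}

\emph{Step 3: continuation.} By \re{small}, there is a constant $c_2$, independent of $\kappa$ and $T$, with
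$c_0(|\dot\sigma(t_1)|^2+2\|\dot\Psi_0\|^2)\le c_2$.
Consider any $T>t_1$ such that, on $[t_1,T]$,
\begin{equation}
|\xi|\le1,\qquad E(\dot\sigma,\dot\Psi)\le c_2+2 .
\label{boot}
\end{equation}
For large $\kappa$, both inequalities are strict when $T$ is close to $t_1$.

By \re{boot}, $|\dot\sigma|\le C$ and $\|\dot\sigma\|^2\le C/\kappa$. So $|h_0|\le C|\xi|$ by \re{pt}. From \re{zdest} and \re{small}, $\|\xi\|^2\le C(\kappa^{-2}+\|\sigma\|^2)$. Lemma \ref{lem.energy} applied to \re{eq0} gives $\kappa\|\sigma\|^2\le C+C\|\sigma\|^2/\kappa$. Hence, for large $\kappa$,
\begin{equation}
\|\sigma\|^2+\|\xi\|^2+\|\dot\xi\|^2\le C/\kappa .
\label{l2}
\end{equation}

Partition $[t_1,T]$ into intervals $I_0,I_1,\dots$ of length $\tau$, except that the first one, $I_0$, may be shorter. For $l\ge1$,
\[
\sup_{I_l}|\xi|^2\le\frac1\tau\int_{I_l}|\xi|^2dr+\int_{I_l}\big(|\xi|^2+|\dot\xi|^2\big)dr .
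\]
For $l=0$ the same holds with $|\xi(t_1)|^2$ in place of the first term. Summing, we find
\[
\sum_l\sup_{I_l}|\xi|^2\le C/\kappa .
\]
By \re{pt}, $|h_1|\le C(|\xi|+|\dot\sigma|+\kappa|\xi||\dot\sigma|+|\xi||\dot\Psi|)$. Since $\int_{I_l}|\dot\Psi|^2\le c_2+2$ for every $l$,
\[
\|h_1\|^2\le C\Big(\frac1\kappa+\kappa^2\sup|\xi|^2\,\|\dot\sigma\|^2+\sum_l\sup_{I_l}|\xi|^2\int_{I_l}|\dot\Psi|^2dr\Big)\le C .
\]
Lemma \ref{lem.energy} applied to \re{eq1}, together with \re{l2}, now yields
\[
E(\dot\sigma,\dot\Psi)\le c_2+2c_0\|\gamma\dot\chi\sigma\|^2+C/\kappa\le c_2+C/\kappa .
\]
For large $\kappa$, therefore, \re{boot} implies $|\xi|\le\frac12$ and $E(\dot\sigma,\dot\Psi)\le c_2+1$. These quantities are continuous in $T$. So the solution is global, and \re{boot} and \re{l2} hold for all $T$.

\emph{Step 4: convergence.} The signals $\sigma$, $\xi$ and $\dot\sigma$ are square integrable. Their derivatives are window-bounded, by \re{boot}, \re{pt} and \re{eq1}. All three tend to zero by \re{barb}. Then $w\to0$ by \re{pt}, which gives $u-u_d\to0$ and $\Psi\to0$. In particular, $u$ and $\Theta$ are bounded. The remaining signals are bounded as in the proof of Theorem \ref{thm.main}.
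\QED

\begin{remark}
Theorem \ref{thm.rob} covers unmatched uncertainties. Consider
\[
\dot x_i=x_{i+1}+f_i(t,x_1,\dots,x_i)\quad(i<n),\qquad \dot x_n=f_n(t,x)+b(t,x)u,
\]
with $y=x_1$, where $f_i$ and $b>0$ are unknown $C^\infty$ functions, $\tau$-periodic in $t$. Taking the derivatives of $y$ as coordinates brings this plant to the form \re{sys} without $z$. The controller does not need to know the change of coordinates.
\end{remark}

\section{Necessary conditions}
\label{sec.nec}

In this section the plant is linear,
\begin{equation}
e=G(s)(u+d),
\label{lin}
\end{equation}
where $G$ is real rational, its zeros lie in ${\rm Re}\,s<0$, and $s^nG(s)\to b>0$ as $s\to\infty$. We say that a controller \emph{rejects the period $\tau$} if, starting from rest, $e(t)\to0$ for every bounded measurable $\tau$-periodic $d$. In the loops below all signals grow at most exponentially, so their Laplace transforms exist for large ${\rm Re}\,s$.

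\begin{theorem}\label{thm.real}
Apply to \re{lin} the cascade \re{Lam}, \re{cas} with $\varphi=1$ and arbitrary positive gains $\nu_1,\dots,\nu_n$.
\begin{itemize}
\item[(i)] If the roots of the gain polynomial \re{poly} are real and simple, then for each $\gamma>0$ there is $\kappa^*$ such that the cascade rejects the period $\tau$ for all $\kappa\ge\kappa^*$ and all $\tau>0$.
\item[(ii)] If \re{poly} has a nonreal root, then for all $\kappa,\gamma,\tau>0$ the error produced by $d=1$ is unbounded.
\end{itemize}
\end{theorem}
{\bf Proof.}
(i) The polynomial \re{poly} has positive coefficients, so its real roots are negative. By \re{det}, $M(b)$ has simple positive eigenvalues. Nothing else was used to construct $P$ and $Q$, so Lemma \ref{lem.energy} holds.

A minimal realization of \re{lin} has the form \re{sys}, with $y_d=0$, $z_d=0$ and $\theta=-d$, and it satisfies the global hypotheses of Theorem \ref{thm.main}. Since the loop starts from rest, $e$ extended by zero is in $C^{n-1}(\mathbb R)$. Stage by stage, so are the controller signals, and $\Lambda$ commutes with $H$ on them. Thus \re{cl} and \re{psi} hold with $t_0=t_1=0$ and $\chi=1$. The global part of the proof of Theorem \ref{thm.main} applies, and its threshold does not involve $\tau$.

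(ii) Put
\[
Y(s)=\frac{s}{\Lambda(s)}=\frac{s(1-{\rm e}^{-s\tau})}{\kappa(1-{\rm e}^{-s\tau})+\gamma}.
\]
The cascade is $u=-\nu_ns(s+1)^{n-1}\Pi(Y(s))^{-1}e$. The transfer function from $d$ to $e$ is therefore
\begin{equation}
\frac{G(s)\,\Pi(Y(s))}{\Pi(Y(s))+\nu_ns(s+1)^{n-1}G(s)} .
\label{tf}
\end{equation}
Substitute $s={\rm i}\omega+v/({\rm i}\omega)$, where $\omega=2\pi l/\tau$ and the integer $l$ tends to $+\infty$. Locally uniformly in $v\in\mathbb C$, we have $Y(s)\to\tau v/\gamma$, and the denominator tends to $\Pi(\tau v/\gamma)+\nu_nb$.

This real polynomial has a zero with ${\rm Im}\,v>0$. By Hurwitz's theorem, so does the denominator for large $l$. At that zero, ${\rm Re}\,s={\rm Im}\,v/\omega>0$, and the numerator equals $-\nu_ns(s+1)^{n-1}G(s)^2\ne0$. Hence \re{tf} has a pole in the open right half-plane, and the step response is unbounded.
\QED

\begin{remark}
For $n\ge4$, a cascade with equal gains $\nu_1=\dots=\nu_{n-1}=\nu$ is never stable. The derivative of \re{poly} then has a multiple zero at $-\nu$, where \re{poly} itself is nonzero. By Rolle's theorem, this cannot happen for a polynomial with only real roots.
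\end{remark}

We finally show that no other linear architecture can do with less memory, as long as its coefficients are independent of $\tau$. Consider the general proper controller with $k$ integrators and $m$ scalar delay lines,
\begin{equation}
\begin{bmatrix}\dot p(t)\\ \eta(t)\\ u(t)\end{bmatrix}
=J\begin{bmatrix}p(t)\\ \eta(t-\tau)\\ e(t)\end{bmatrix},
\qquad p\in\mathbb R^k,\quad\eta\in\mathbb R^m,
\label{gen}
\end{equation}
where $J=(J_{ij})$ is a constant real block matrix. The cascade \re{cas} with $\varphi=1$ has this form, with $k=n-1$ and $m=n$.

\begin{theorem}\label{thm.min}
For the plant \re{lin}, there is a matrix $J$ with $m=n$ such that \re{gen} rejects the period $\tau$ for every $\tau>0$. Conversely, if \re{gen} with a fixed $J$ rejects the period $\tau$ for an unbounded set of values of $\tau$, then $m\ge n$, whatever $k$ is.
\end{theorem}
{\bf Proof.}
The first assertion follows from Lemma \ref{lem.cheb} and Theorem \ref{thm.real}(i). For the converse, let $\tau$ range over the given set, and let $\zeta$ stand for ${\rm e}^{-s\tau}$.

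\emph{Step 1: degrees.} By Cramer's rule, $u=-K(s,\zeta)e$, where $K$ is a quotient of two polynomials of degree at most $k$ in $s$ and at most $m$ in $\zeta$. In the denominator, the coefficient of $s^k$ is $\det(I-\zeta J_{22})$, which is nonzero at $\zeta=0$. In lowest terms, therefore, $K=N/D$ with
\begin{equation}
\deg_\zeta N,\ \deg_\zeta D\le m,\qquad \deg_sN\le\deg_sD=\deg D(\cdot,0).
\label{deg}
\end{equation}
Write $G=G_1/G_2$, with polynomials satisfying $\deg G_2=\deg G_1+n$. The transfer function from $d$ to $e$ is
\[
\frac{G_1D}{G_2D+G_1N}=\frac{A(s,\zeta)}{B(s,\zeta)},
\]
with $A$ and $B$ coprime. Since $N$ and $D$ are coprime, the factor cancelled here depends on $s$ alone. By \re{deg}, $B(\cdot,0)\not\equiv0$.

Take $d(t)={\rm e}^{{\rm i}\omega t}$ with $\omega\in(2\pi/\tau)\mathbb Z$, which is allowed by linearity. Since $e\to0$, its transform $\hat e$ is holomorphic in ${\rm Re}\,s>0$. By analytic continuation,
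\begin{equation}
(s-{\rm i}\omega)\,\hat e(s)\,B(s,{\rm e}^{-s\tau})=A(s,{\rm e}^{-s\tau}),\qquad{\rm Re}\,s>0 .
\label{lap}
\end{equation}
Also, $\varepsilon\hat e({\rm i}\omega+\varepsilon)\to0$ as $\varepsilon\downarrow0$. So $A({\rm i}\omega,1)=0$ for infinitely many $\omega$. It follows that $D(\cdot,1)\equiv0$, and by coprimeness $N(\cdot,1)\not\equiv0$. With \re{deg},
\begin{equation}
\frac{B(s,1)}{B(s,0)}=\frac{G_1(s)N(s,1)}{G_2(s)D(s,0)+G_1(s)N(s,0)}\sim c\,s^{-n'}\qquad(s\to\infty)
\label{ratio}
\end{equation}
for some $c\ne0$ and some integer $n'\ge n$.

\emph{Step 2: zeros of $B$.} The coprime polynomials $A$ and $B$ have finitely many common zeros $(s,\zeta)$. Each one with ${\rm Re}\,s>0$ satisfies $\zeta={\rm e}^{-s\tau}$ for at most one $\tau$. Hence, by \re{lap}, $B(s,{\rm e}^{-s\tau})\ne0$ in ${\rm Re}\,s>0$ for all large $\tau$. Letting $\tau\to\infty$, Hurwitz's theorem shows that $B(s,0)\ne0$ in ${\rm Re}\,s>0$.

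Now fix a real $\omega$ with $B({\rm i}\omega,0)\ne0$, and put $s={\rm i}\omega+v/\tau$. Along a sequence $\tau\to\infty$ for which ${\rm e}^{-{\rm i}\omega\tau}$ has a limit $\zeta_0$,
\[
B(s,{\rm e}^{-s\tau})\to B({\rm i}\omega,\zeta_0{\rm e}^{-v})
\]
locally uniformly in $v$. By Hurwitz's theorem again, the limit has no zero in ${\rm Re}\,v>0$. Thus $B({\rm i}\omega,\zeta)\ne0$ for $|\zeta|<1$.

\emph{Step 3: multipliers.} Factor
\[
\frac{B(s,\zeta)}{B(s,0)}=\prod_{j=1}^m(1-\zeta\lambda_j(s)),
\]
where some $\lambda_j$ may be zero. By Step 2, $|\lambda_j|\le1$ at all but finitely many points of the imaginary axis.

The coefficients of this polynomial in $\zeta$, and the power sums $\sum_j\lambda_j(s)^l$ for $l\ge1$, are rational functions of $s$. They have no pole in ${\rm Re}\,s>0$ and are bounded on the axis. So they have no pole on the axis or at infinity either. The maximum principle gives $|\sum_j\lambda_j(s)^l|\le m$ for ${\rm Re}\,s\ge0$ and all $l$. Consequently
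\[
\sum_{j}\frac{\zeta\lambda_j(s)}{1-\zeta\lambda_j(s)}=\sum_{l\ge1}\zeta^l\sum_j\lambda_j(s)^l
\]
has no pole in $|\zeta|<1$. That is, $|\lambda_j(s)|\le1$ for ${\rm Re}\,s\ge0$.

\emph{Step 4: counting the phase.} On a large semicircle $|s|=L$, ${\rm Re}\,s\ge0$, the function $\prod_j(1-\lambda_j(s))$ in \re{ratio} does not vanish. Each of its factors therefore has positive real part. The sum of their principal arguments is a continuous argument of the product, with values in $[-m\pi/2,m\pi/2]$. By \re{ratio}, its change along the semicircle tends to $n'\pi$ in absolute value as $L\to\infty$. Therefore $n\le n'\le m$.
\QED

\section{Concluding remarks}

For the minimum-phase plants considered here, incremental adaptation does not need derivatives of the tracking error. Each of the $n-1$ derivatives can be replaced by one more incremental law. The gain polynomial of the cascade must have real roots, and the gains \re{gains} ensure this on the whole interval $0<b<\bar b$. For linear controllers whose coefficients do not depend on the delay, the number of delay lines cannot be reduced.

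Several limits should be kept in mind. Without the global hypotheses of Theorem \ref{thm.main}, the results are semiglobal. That theorem bounds the input only over windows, and state-dependent gains are treated only for periodic problems. Theorem \ref{thm.min} says nothing about controllers that are retuned for each $\tau$. Finally, measurement noise and actuator dynamics are not modelled, and no robustness to them is claimed.

\section*{Appendix}

{\bf Proof of Lemma \ref{lem.zd}.}
Since $H^{n-1}e=\sigma_0$, the vector $[e,\dots,e^{(n-2)}]^T$ obeys an exponentially stable linear equation with input $\sigma_0$. The derivative $e^{(n-1)}$ is a linear function of that vector and of $\sigma_0$. So $\tilde x=x-x_d$ satisfies an estimate of the form \re{zdest}, and is bounded in terms of $R$. Input-to-state stability then gives $|\tilde z|\le R'$, where $R'$ depends only on $R$.

The unforced solutions of \re{zd} that start in $|\tilde z|\le R'$ stay in a bounded set, on which $f$ is Lipschitz. They enter the region of exponential stability within a uniform time, during which their norm grows by at most a uniform factor. Hence there is $T_*$ after which the norm of each of them is at most half its initial value. Comparing the forced solution with the unforced one by Gronwall's inequality, we get
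\[
|\tilde z(r+T_*)|\le\tfrac12|\tilde z(r)|+C\int_r^{r+T_*}|\tilde x| .
\]
For steps shorter than $T_*$, the same holds with $C$ in place of $\frac12$. Iteration gives
\[
|\tilde z(t)|\le C{\rm e}^{-a(t-t')}|\tilde z(t')|+C\int_{t'}^t{\rm e}^{-a(t-r)}|\tilde x(r)|dr .
\]
Inserting the estimate of $\tilde x$ and decreasing $a$ proves \re{zdest}. Under the global hypotheses, $T_*$ and the Lipschitz constants do not depend on $R$.
\QED

{\bf Proof of Lemma \ref{lem.start}.}
On $[0,t_0]$ we have $u=0$, so $\dot\xi$ is bounded independently of $\kappa$ while $|\xi|\le R+1$. For large $\kappa$, the time $t_0=\kappa^{-1/2}$ is so short that $|\xi|\le R+1$ on all of $[0,t_0]$. Thus $|\sigma_0|\le C$ there.

On this interval $\Lambda_j=\kappa$. Differentiating \re{ctrl} and using $p_i(0)=0$, we see by induction that each $\sigma_i(0)$ is a linear combination of $e(0),\dots,e^{(n-1)}(0)$, with coefficients that are polynomials in $\kappa$.

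By \re{virt}, $[\sigma_1,\dots,\sigma_{n-1}]^T$ obeys, in the time variable $\kappa t$, a fixed linear system with input $\sigma_0$ and eigenvalues $-\nu_1,\dots,-\nu_{n-1}$. For some integer $N$ depending only on $n$, it follows that
\[
|\sigma(t_0)|\le C\kappa^N{\rm e}^{-c\sqrt\kappa}+C .
\]
The right-hand side is bounded for $\kappa\ge1$. Neither $\gamma$ nor $\bar b$ has entered.
\QED

{\bf Proof of Lemma \ref{lem.common}.}
For $1\le i<n$, put $\Delta_i=\sigma_i-\sigma_{i-1}$ and $\rho_i=\sum_{l=i}^{n-1}1/\nu_l$. Let
\[
W=\sum_{i=1}^{n-1}\nu_i\Delta_i^2,\qquad U=\sigma_0^2+\sum_{i=1}^{n-1}\rho_i\nu_i\Delta_i^2 .
\]
Write $\beta=\nu_nb\le1/n^2$. The classical identity $\sum_{l=1}^{n-1}\sin^{-2}(l\pi/n)=(n^2-1)/3$ gives $\rho_1\beta\le1/3$.

We differentiate $U$ along $\dot\sigma=-v$, where $v=M(b)\sigma$. Thus $v_0=\beta\sigma_{n-1}$, and $v_i=\nu_i\Delta_i$ for $i\ge1$. First,
\[
\frac d{dt}(\nu_i\Delta_i^2)=2v_i(v_{i-1}-v_i)\le v_{i-1}^2-v_i^2 .
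\]
Summation by parts gives
\[
\frac d{dt}\sum_i\rho_i\nu_i\Delta_i^2\le\rho_1v_0^2-\sum_{i=1}^{n-1}\frac{v_i^2}{\nu_i}=\rho_1\beta^2\sigma_{n-1}^2-W .
\]
Next, Schwarz's inequality gives $(\sigma_{n-1}-\sigma_0)^2\le\rho_1W$, so that
\[
\frac d{dt}\sigma_0^2=-2\beta\sigma_0\sigma_{n-1}\le\beta(\rho_1W-\sigma_0^2-\sigma_{n-1}^2).
\]
Adding the last two estimates yields $\nabla U^TM(b)\sigma\ge\beta\sigma_0^2+\frac23W$. Since $U\le\sigma_0^2+\rho_1W$ and $\rho_1\beta\le\frac13$, this is at least $\beta U$. The lemma follows with $c=1/n^2$.
\QED

\end{document}
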